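\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\bxi}{\boldsymbol\xi}
\allowdisplaybreaks

\title{\textbf{The Oracle Complexity of Approximate Stationarity\\ Is a Lemniscate Integral}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point is $(\varepsilon,\delta)$-stationary for a convex function if the function has a $\delta$-subgradient of norm at most $\varepsilon$ there. This standard stopping criterion interpolates between function-value accuracy and gradient norm. We determine its oracle complexity, with the exact leading constant, for $L$-smooth convex functions with initial gap at most $\Delta$ and initial distance at most $R$, whenever $\delta\ge\min\{\Delta/99,\varepsilon R/40\}$. The complexity is $(1+o(1))\sqrt L\,\T$, where $\T$ is an explicit incomplete lemniscate integral. Without a distance bound it reduces to $\T=2(\Delta^{1/3}-\delta^{1/3})^{3/2}/\varepsilon$. The upper bound holds for all $\varepsilon,\delta>0$ and is attained by a new adaptive gradient method that stores three vectors. The lower bound holds for all first-order methods, including adaptive and randomized ones. We also show that lemniscate acceleration, which was designed to be optimal among fixed-step methods at its last iterate, is asymptotically optimal among all methods for the proximal gap throughout the first half of its run. Our lower bound does not cover the pure gradient-norm case $\delta=0$.
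\end{abstract}

\section*{Preface}

A computer search finds the best algorithm in a prescribed family. The constants and special functions in its answer may belong to the optimization problem, or only to the family that was searched. Telling the two apart requires a lower bound against every algorithm. This paper supplies one for the lemniscate functions that recently appeared in an automated search.

\section{Introduction}

The order of the oracle complexity of smooth convex minimization has been known for four decades \cite{NY83,Nes83}. Its constants became accessible through performance estimation \cite{DT14}. The optimized gradient method (OGM) \cite{K16} is exactly optimal for function values \cite{D17}, and OGM-G \cite{K21} is its counterpart for the gradient norm. Using their harness \textsf{AutoOPT}, Kim, Ryu, and Das Gupta \cite{KRD} discovered \emph{lemniscate acceleration}, which guarantees
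\[
\norm{\nabla f(x_N)}\le\frac{\varpi^2L\norm{x_0-x_\star}}{(N+1)^2},
\qquad \varpi=2\int_0^1\frac{dx}{\sqrt{1-x^4}}.
\]
Grimmer, Jo, and Park \cite{GJP} proved that OGM-G and lemniscate acceleration are optimal among fixed-step methods, and asked about larger classes of methods. To our knowledge, no lower bound against general algorithms has so far matched an upper bound involving the lemniscate functions.

We obtain such a match for approximate stationarity. Recall the $\delta$-subdifferential \cite{BR65},
\[
\partial_\delta f(x)\triangleq\{v: f(z)\ge f(x)+\ip v{z-x}-\delta\ \text{ for all }z\}.
\]
We call $x$ \emph{$(\varepsilon,\delta)$-stationary} if some $v\in\partial_\delta f(x)$ has $\norm v\le\varepsilon$. For $\varepsilon=0$ this means $f(x)-f_\star\le\delta$, and for $\delta=0$ it means $\norm{\nabla f(x)}\le\varepsilon$. With both tolerances positive, it is the usual termination criterion of bundle methods \cite{HUL} and hybrid proximal extragradient methods \cite{MS13}. When $f$ is the dual objective of a linearly constrained problem, $\varepsilon$ measures primal infeasibility and $\delta$ measures suboptimality in the Lagrangian.

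\subsection{Contribution}

Suppose $f(x_0)-f_\star\le\Delta$ and $\norm{x_0-x_\star}\le R$, where one of the two bounds may be infinite. Our main result, Theorem~\ref{thm:main}, is that finding an $(\varepsilon,\delta)$-stationary point takes $(1+o(1))\sqrt L\,\T$ oracle calls as $L\to\infty$, where
\begin{equation}\label{eq:T}
\T\triangleq\inf_{\nu\ge0}\ \sup_{\beta>0}\ \Big\{\nu R^2-\beta\varepsilon^2+\int_\delta^\Delta a_{\nu,\beta}(\Gamma)\,d\Gamma\Big\}
\end{equation}
and $a_{\nu,\beta}(\Gamma)$ is the positive root of $a^3/\beta+4\nu a=\Gamma^{-2}$. For $R=\infty$ we set $\nu=0$ and $\nu R^2=0$.

The upper bound holds for all positive tolerances. Its method, \emph{adaptive lemniscate acceleration}, uses feedback to meet the two tolerances separately. The lower bound holds for deterministic and randomized methods when $\delta\ge\min\{\Delta/99,\varepsilon R/40\}$. An $(\varepsilon,\delta)$-stationary point satisfies $f(x)-f_\star\le\delta+\varepsilon\norm{x-x_\star}$, so the balanced choice of tolerances is $\delta\approx\varepsilon R$. This choice lies well inside our range.

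Formula \eqref{eq:T} contains the asymptotic constants of the three known methods as boundary values: $R/\sqrt\delta$ for OGM, $2\sqrt\Delta/\varepsilon$ for OGM-G, and $\varpi\sqrt{R/\varepsilon}$ for lemniscate acceleration. In between, it improves on them. For example, if $\Delta=\infty$ and $\varepsilon R\approx10.45\,\delta$, then $\T\approx1.59\sqrt{R/\varepsilon}$, while the guarantees of OGM and lemniscate acceleration give $3.23\sqrt{R/\varepsilon}$ and $2.62\sqrt{R/\varepsilon}$.

Our second result, Theorem~\ref{thm:lemni}, concerns lemniscate acceleration itself. At each intermediate iteration it controls a proximal gap. During the first half of the run, no first-order method can improve the leading constant of this guarantee.

These results are asymptotic, and they do not settle the question of \cite{GJP} for the gradient norm itself. The proofs are conventional and have not been machine-checked.

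\subsection{Prior work}

\paragraph{Exact oracle complexity.}
Drori \cite{D17} found the exact complexity for function values. For strongly convex functions, exact complexities are known for the distance to the minimizer \cite{DT22,VGGT} and for function values under weighted initial conditions \cite{D26}. These works do not treat the criterion with $\varepsilon>0$. For the gradient norm, Nemirovsky's bound \cite{N92} gives the optimal order, and the exact bounds of \cite{GJP} apply to fixed-step methods.

\paragraph{Approximate subgradients.}
Monteiro and Svaiter \cite{MS13} proved accelerated rates for the pair $(\norm v,\delta)$. Grimmer and Wang \cite{GW} study the primal-dual guarantees implicit in first-order methods. We are not aware of an earlier determination of the optimal tradeoff between the two tolerances.

\paragraph{Techniques.}
Our one-step inequality combines the three families of interpolation inequalities used in \cite{KRD}, with multipliers chosen online. Choosing the query point to cancel inner products follows \cite{DT20}. The feedback rule is modeled on approachability \cite{B56} and virtual queues \cite{Neely}. The lower bound uses the standard devices of zero chains and random rotations \cite{NY83,WS16,CDHS}, smoothing \cite{GN15}, and a wall that neutralizes distant queries \cite{BJLLS}. Its new ingredient is a zero chain that encodes a scalar control problem. We solve that problem by the classical calibration method.

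\subsection{Organization}

Section~\ref{sec:setup} states the main theorem. Section~\ref{sec:upper} presents the method and its analysis, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:lemni} treats lemniscate acceleration. Two appendices contain deferred computations.

\section{Setup and main theorem}\label{sec:setup}

Let $\mathcal P_L(\Delta,R)$ be the class of pairs $(f,x_0)$, in any dimension, such that $f$ is $L$-smooth and convex and has a minimizer $x_\star$ with $f(x_0)-f(x_\star)\le\Delta$ and $\norm{x_0-x_\star}\le R$. An oracle call returns $f(x)$ and $\nabla f(x)$. A method knows the parameters of the problem, and its queries and output are arbitrary functions of the earlier answers.

Let $N_L^{\rm det}$ be the least number of calls with which a deterministic method outputs an $(\varepsilon,\delta)$-stationary point on every instance in $\mathcal P_L(\Delta,R)$. Define $N_L^{\rm ran}\le N_L^{\rm det}$ likewise for randomized methods that succeed with probability at least $1/2$. Letting $L\to\infty$ is equivalent, by scaling $f$, to fixing $L$ and $R$ and shrinking $(\Delta,\varepsilon,\delta)$ proportionally.

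\begin{thm}\label{thm:main}
Let $\varepsilon>0$, $0<\delta<\Delta\le\infty$, and $0<R\le\infty$, with $\min\{\Delta,R\}<\infty$.
\begin{enumerate}
\item[(i)] We have $\limsup_{L\to\infty}N_L^{\rm det}/\sqrt L\le\T$.
\item[(ii)] If $\Delta\le99\,\delta$ or $\varepsilon R\le40\,\delta$, then
\[
\lim_{L\to\infty}\frac{N_L^{\rm det}}{\sqrt L}=\lim_{L\to\infty}\frac{N_L^{\rm ran}}{\sqrt L}=\T.
\]
\item[(iii)] If $R=\infty$, then $\T=2(\Delta^{1/3}-\delta^{1/3})^{3/2}/\varepsilon$. If $\Delta=\infty$, then
\[
\T=(I_0+I_4)\Big(\frac{I_4}{I_0}\Big)^{1/4}\sqrt{\frac{2R}\varepsilon},
\qquad I_j\triangleq\int_0^U\frac{x^j\,dx}{(1+x^4)^{3/2}},
\]
where $U>0$ is the unique solution of $\varepsilon R/\delta=2U\sqrt{(1+U^4)I_0I_4}$.
\end{enumerate}
\end{thm}

Here $I_0+I_4=\int_0^U dx/\sqrt{1+x^4}$ is the inverse hyperbolic lemniscate sine. As $\delta\downarrow0$ it tends to $\varpi/\sqrt2$, and $I_4/I_0\to1$.

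We use the following notation. Write $x^+\triangleq x-\nabla f(x)/L$. Every $L$-smooth convex $f$ is a Moreau envelope,
\[
f(x)=\min_y\Big\{F(y)+\frac L2\norm{x-y}^2\Big\},
\]
of the closed convex function $F$ with $F^*=f^*-\norm\cdot^2/(2L)$. The minimum is attained at $x^+$, and $F$ and $f$ have the same minimizers and minimum value. The Fenchel--Young gap
\[
G(y,v)\triangleq F(y)+F^*(v)-\ip vy\ge0
\]
is convex in each argument, and $G(x^+,\nabla f(x))=0$. Since
$f(x)+f^*(v)-\ip vx=\min_y\{G(y,v)+\frac L2\norm{x-y-v/L}^2\}$, we have
\begin{equation}\label{eq:transfer}
G(y,v)\le\delta\ \Rightarrow\ v\in\partial_\delta f(y+v/L),
\qquad
v\in\partial_\delta f(x)\ \Rightarrow\ G(x^+,v)\le\delta .
\end{equation}
Expanding the definitions gives the three-point identity
\begin{equation}\label{eq:three}
G(x^+,v)+G(y,\nabla f(x))=G(y,v)-\ip{\nabla f(x)-v}{y-x^+}.
\end{equation}

\section{Adaptive lemniscate acceleration}\label{sec:upper}

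We first assume $\Delta<\infty$.

\subsubsection*{Algorithm statement}

The method uses numbers $\nu,\beta,T$ and functions $a,m,r$ on $[0,T]$, given by Lemma~\ref{lem:path} below. It also uses small constants $\kappa,\eta\in(0,1/2)$ and a threshold $\bar\alpha$. Set $N=\lceil T\sqrt L\rceil$, $h=T/N$, $t_k=kh$, and $\sigma_k=r(t_k)$. Start from $y_0=x_0^+$, $v_0=0$, $w_0=x_0$, and $\alpha_0=a(0)$.

Iteration $k$ computes a price $b_k$, tentative stepsizes, and a query point:
\begin{gather*}
b_k=\beta\exp\Big(\frac{\norm{v_k}^2-m(t_k)}\kappa\Big),\qquad
\bar u_k=h\sqrt{\frac{(1-\eta)\alpha_k}{b_k+\nu\sigma_{k+1}^2}},\qquad
\bar\ell_k=\bar u_k\sigma_{k+1},\\
x_{k+1}=\frac{v_k}L+\frac{\alpha_ky_k+2\nu\bar\ell_kw_k-2(1-\eta)b_k\bar u_kv_k}{\alpha_k+2\nu\bar\ell_k}.
\end{gather*}
After observing $d_k=\nabla f(x_{k+1})-v_k$, it sets $Z_k=2b_k\bar u_k|\ip{d_k}{v_k}|+\alpha_kh^2\norm{d_k}^2$ and
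\[
\tau_k=\min\{1,\sqrt h/Z_k\},\qquad
u_k=\tau_k\bar u_k\big(1-\eta-\eta\operatorname{sign}\ip{d_k}{v_k}\big),\qquad
\ell_k=\tau_k\bar\ell_k,
\]
with $\tau_k=1$ if $Z_k=0$. It then updates
\begin{equation}\label{eq:update}
\begin{aligned}
y_{k+1}&=y_k+\frac{\tau_k\alpha_k+2\nu\ell_k}{\alpha_k+2\nu\ell_k}(x_{k+1}^+-y_k),&\qquad v_{k+1}&=v_k+u_kd_k,\\
\alpha_{k+1}&=\frac{\alpha_k+2\nu\ell_k}{1-u_k},& w_{k+1}&=w_k-\ell_kd_k.
\end{aligned}
\end{equation}
The method stops as soon as $k=N$ or $\alpha_k\ge\bar\alpha$, and outputs $y_k+v_k/L$. The vector $v_k$ is the approximate subgradient. The price rises when $\norm{v_k}^2$ runs ahead of its schedule $m(t_k)$.

\subsubsection*{Construction of the coefficients}

A \emph{reference path} consists of $\nu\ge0$, $\beta>0$, and a positive solution on $[0,T]$ of
\[
\dot a=\sqrt{a^3/\beta+4\nu a}.
\]
For $\nu>0$, the function $a$ is a rescaled square of the hyperbolic lemniscate sine. Define
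\[
\gamma\triangleq\frac1{\dot a},\quad
\theta\triangleq\frac{a^2}{a^2+4\nu\beta},\quad
p\triangleq\sqrt{\frac\theta{2\beta}},\quad
r\triangleq\frac{2\beta}a,\quad
\xi\triangleq rp,\quad
m(t)\triangleq\int_0^tp^2 .
\]
Using $2\ddot a=3a^2/\beta+4\nu$, we obtain
\begin{equation}\label{eq:path}
\begin{gathered}
a^3\gamma^2=\beta\theta,\qquad \xi^2=2a\gamma^2,\qquad \xi p=\frac\theta a,\qquad \nu\xi^2=\frac{1-\theta}2,\\
\dot\gamma=-\frac{1+2\theta}{2a}=-\xi p-\frac{\gamma^2}{\xi^2},\qquad
\frac d{dt}(a\gamma)=\frac12-\theta=\nu\xi^2-\beta p^2 .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:path}
For $\Delta<\infty$, there is a reference path with $T=\T$ and
\[
\gamma(0)=\Delta,\qquad\gamma(T)=\delta,\qquad m(T)=\varepsilon^2,\qquad\int_0^T\xi^2\le R^2,
\]
with equality in the last relation if $\nu>0$. For $\Delta<\infty$, the value $\T$ is continuous in $(\varepsilon,\delta)$. It is nondecreasing in $\Delta$ and, for $R<\infty$, converges to its value at $\Delta=\infty$.
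\end{lem}

Appendix~\ref{app:path} proves Lemma~\ref{lem:path} and Theorem~\ref{thm:main}(iii).

\subsubsection*{Convergence theorem}

\begin{prop}\label{prop:upper}
Let $\varepsilon'>\varepsilon$ and $\delta'>\delta$. There are $\bar\alpha,\kappa,\eta$ such that, for all sufficiently large $L$ and every instance in $\mathcal P_L(\Delta,R)$, the method stops with $\norm{v_k}\le\varepsilon'$ and $v_k\in\partial_{\delta'}f(y_k+v_k/L)$.
\end{prop}

\subsection{Convergence proof}

Define the Lyapunov sequence
\begin{equation}\label{eq:V}
\V_k\triangleq\alpha_kG(y_k,v_k)+\nu\norm{w_k-x_\star}^2+2\nu\sigma_kG(x_\star,v_k).
\end{equation}
We first bound its increments for general stepsizes. We then show that the method decreases it relative to the current price. Finally, we compare it with the reference path. In one-step calculations we drop the index $k$, mark index $k+1$ by a prime, and write $x$ for the query point.

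\begin{lem}[One step]\label{lem:step}
Let $x$ be any query point and $d=\nabla f(x)-v$. Suppose that $G(y,v)<\infty$, that $\alpha,\nu,\sigma'\ge0$ with $\alpha+2\nu\ell>0$, and that
\begin{equation}\label{eq:admissible}
0\le u\le\tau\le1,\qquad u<1,\qquad0\le\ell-u\sigma'\le\sigma-\sigma'.
\end{equation}
Then the update \eqref{eq:update} satisfies
\[
\V'\le\V-\tau\alpha\ip d{y-x^+}-2\nu\ell\ip d{w-x^+}+\nu\ell^2\norm d^2.
\]
\end{lem}

\begin{proof}
Put $G_0=G(y,v)$, $G_1=G(x^+,v)$, $Q=G(y,\nabla f(x))$, $S=G(x_\star,v)$, and $Q_\star=G(x_\star,\nabla f(x))$. Convexity in each argument gives
\begin{align*}
\alpha'G(y',v')&\le(1-\tau)\alpha\Big(G_0+\frac u{1-u}Q\Big)+(\tau\alpha+2\nu\ell)G_1\\
&\le(1-\tau)\alpha G_0+\tau\alpha(G_1+Q)+2\nu\ell G_1
=\alpha G_0-\tau\alpha\ip d{y-x^+}+2\nu\ell G_1,
\end{align*}
where the second line uses $u\le\tau$ and \eqref{eq:three}. Identity \eqref{eq:three} also gives $\ip d{x^+-x_\star}=G_1+Q_\star-S$, and convexity gives $G(x_\star,v')\le S+u(Q_\star-S)$. Hence
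\begin{align*}
\norm{w'-x_\star}^2+2\sigma'G(x_\star,v')\le{}&\norm{w-x_\star}^2-2\ell\ip d{w-x^+}+\ell^2\norm d^2-2\ell G_1\\
&+2\sigma'S+2(\ell-u\sigma')(S-Q_\star).
\end{align*}
The last line is at most $2\sigma S$. Multiply by $\nu$ and add the first bound.
\end{proof}

\begin{lem}[Decrease at the current price]\label{lem:price}
If an iteration of the method satisfies \eqref{eq:admissible}, then
\[
\V'-\V+b(\norm{v'}^2-\norm v^2)\le-\eta\tau Z,
\qquad b\,\big|\norm{v'}^2-\norm v^2\big|\le\tau Z.
\]
\end{lem}

\begin{proof}
We have $\norm{v'}^2-\norm v^2=2u\ip dv+u^2\norm d^2$, $0\le u\le\tau\bar u$, and $b\bar u^2+\nu\bar\ell^2=(1-\eta)\alpha h^2$. These imply the second claim. By Lemma~\ref{lem:step}, the left side of the first claim is at most
\[
\tau\ip d{(\alpha+2\nu\bar\ell)x^+-\alpha y-2\nu\bar\ell w+2(1-\eta)b\bar uv}
-2\tau\eta b\bar u|\ip dv|+\tau(1-\eta)\alpha h^2\norm d^2 .
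\]
Since $x^+=x-(v+d)/L$, the choice of $x$ makes the first inner product equal to $-(\alpha+2\nu\bar\ell)\norm d^2/L$. This is at most $-\alpha h^2\norm d^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $A=a\gamma$ and $C(t)=A(t)+\nu\int_t^T\xi^2$. By \eqref{eq:path}, $\dot A=\frac12-\theta$, $\dot C=-\theta/2$, and $A\dot a/a=1$. Define
\[
\Phi_k\triangleq\V_k+\kappa b_k-C(t_k)-A(t_k)\log\frac{\alpha_k}{a(t_k)}.
\]
We prove by induction that, up to and including the stopping index,
\begin{equation}\label{eq:invariant}
\Phi_k\le\kappa(\beta+t_k).
\end{equation}
This holds at $k=0$, since $b_0=\beta$ and $\V_0\le a(0)\Delta+\nu R^2=C(0)$.

\emph{Step 1: boundedness.}
The sequence $\alpha_k$ is nondecreasing. Thus \eqref{eq:invariant} implies
\begin{equation}\label{eq:Psi}
\V_k+\kappa b_k\le\Psi(\alpha_k),\qquad
\Psi(\alpha)\triangleq(\beta+T+\max C+\max A)\Big(1+\log\frac\alpha{a(0)}\Big).
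\end{equation}
Fix $\bar\alpha>a(0)$ such that $\Psi(\alpha)\le\delta\alpha$ for all $\alpha\ge\bar\alpha$. This choice does not depend on $\kappa$.

Suppose \eqref{eq:invariant} holds and the method has not stopped. Then $a(0)\le\alpha<\bar\alpha$ and $\beta e^{-\varepsilon^2/\kappa}\le b\le\Psi(\bar\alpha)/\kappa$. Below, implied constants may depend on the reference path and $\kappa$, but not on $\eta$, $L$, or the instance. We have $\bar u=O(h)$ and $0\le\ell-u\sigma'\le2\eta\bar u\sigma'$. Also $\sigma-\sigma'\ge h\min|\dot r|>0$. Therefore, for small $\eta$ and large $L$, condition \eqref{eq:admissible} holds and $\alpha'\le2\bar\alpha$.

\emph{Step 2: the increment.}
Evaluate the reference path at $t_k$ and set $\varrho=\alpha/a$. Since $\tau Z\le\sqrt h$, the second bound of Lemma~\ref{lem:price} and Taylor's theorem give
\[
\kappa(b'-b)\le b(\norm{v'}^2-\norm v^2)-hbp^2+O(\sqrt h\,\tau Z+h^2).
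\]
Adding the first bound of Lemma~\ref{lem:price}, we find for large $L$ that
\begin{equation}\label{eq:drift}
\Phi'-\Phi\le-\frac{\eta\tau Z}2+h\Big[\frac32-\frac Y2+\Big(\theta-\frac12\Big)\log\varrho\Big]-A\log\frac{\alpha'}\alpha+O(h^2),
\end{equation}
where $Y\triangleq\theta b/\beta+1-\theta$. If $\tau<1$, then $\tau Z=\sqrt h$ and the right side is negative for large $L$.

Now let $\tau=1$. Using $2\nu r=a(1-\theta)/\theta$, $\nu r^2=\beta(1-\theta)/\theta$, and $a^3\gamma^2=\beta\theta$, we obtain
\[
A\log\frac{\alpha'}\alpha
=hA\Big(1+\frac{2\nu r}\alpha\Big)\sqrt{\frac\alpha{b+\nu r^2}}+O(\eta h+h^2)
=\frac{hX}{\sqrt Y}+O(\eta h+h^2),
\]
where $X\triangleq\theta\varrho^{1/2}+(1-\theta)\varrho^{-1/2}$. The weighted arithmetic-geometric mean inequality gives $X\ge\varrho^{\theta-1/2}$. Applying $s\ge1+\log s$ to $X/\sqrt Y$ and to $Y$ yields
\[
\frac X{\sqrt Y}+\frac Y2\ge\frac32+\log X\ge\frac32+\Big(\theta-\frac12\Big)\log\varrho .
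\]
So \eqref{eq:drift} gives $\Phi'-\Phi\le O(\eta h+h^2)\le\kappa h$, once $\eta$ is small and $L$ is large. This proves \eqref{eq:invariant}.

\emph{Step 3: the output.}
If the method stops with $\alpha_k\ge\bar\alpha$, then $G(y_k,v_k)\le\Psi(\alpha_k)/\alpha_k\le\delta$. If it stops with $k=N$, then \eqref{eq:invariant} and $C(T)=A(T)=a(T)\delta$ give
\[
\V_N\le a(T)\delta\Big(1+\log\frac{\alpha_N}{a(T)}\Big)+\kappa(\beta+T)\le\delta\alpha_N+\kappa(\beta+T).
\]
In both cases, using \eqref{eq:Psi} for the second inequality,
\[
G(y_k,v_k)\le\delta+\frac{\kappa(\beta+T)}{a(0)},\qquad
\norm{v_k}^2\le\varepsilon^2+\kappa\log\frac{\Psi(2\bar\alpha)}{\kappa\beta}.
\]
Choose first $\kappa$ small, then $\eta$ small, then $L$ large, and apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The method makes at most $N+1$ calls. For $\Delta<\infty$, run it with slightly smaller tolerances and use the continuity of $\T$.

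For $\Delta=\infty$, use a warm start. By \cite[Lemmas 2 and 3, Corollary 1]{KRD}, $n-1$ steps of lemniscate acceleration followed by a gradient step give a point within distance $R$ of $x_\star$ whose gap is at most $\varpi^2LR^2/(2n^2)$. With $n=\lceil c\sqrt L\rceil$, this gap is bounded independently of $L$. Since $\T$ is nondecreasing in $\Delta$, the upper limit is at most $\T+c$. Let $c\downarrow0$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Fix a reference path and put $\Delta=\gamma(0)$. We construct an instance on which every method is limited by the scalar control system
\begin{equation}\label{eq:control}
\dot\Gamma=-\xi q-\frac{\Gamma^2}{\xi^2},\qquad\Gamma(0)=\Delta .
\end{equation}
The control $q$ represents the coordinates of an approximate subgradient $v$. The cost $\int q^2$ represents $\norm v^2$, and $\Gamma(T)$ represents the remaining gap. By \eqref{eq:path}, the control $q=p$ gives $\Gamma=\gamma$. The control $q=0$ ends at
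\[
\bar\Gamma\triangleq\Big(\frac1\Delta+\int_0^T\xi^{-2}\Big)^{-1}>\gamma(T).
\]
A \emph{calibration} is a function $J\in C^2([0,T]\times[0,\Delta])$ such that
\begin{equation}\label{eq:calib}
J(0,\Delta)=0,\qquad \partial_tJ-\Big(\xi q+\frac{\Gamma^2}{\xi^2}\Big)\partial_\Gamma J\le q^2\quad\text{for all }q\in\R .
\end{equation}

\begin{prop}\label{prop:lower}
Let $J$ be a calibration, let $R_0^2=\int_0^T\xi^2$, and fix $B>0$. Suppose $N/\sqrt L\to T$ as $L\to\infty$. For large $L$ and every randomized method with $N$ calls, there is an instance in $\mathcal P_L(\Delta,R_0)$ on which, with probability greater than $1/2$, the output $x$ satisfies
\[
J(T,\min\{\delta',\bar\Gamma\})\le\norm v^2+o(1)
\quad\text{for all }\delta'\ge0\text{ and all }v\in\partial_{\delta'}f(x)\text{ with }\norm v\le B.
\]
The error term does not depend on the method, $\delta'$, or $v$.
\end{prop}

\subsection{Construction of the hard instance}

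In this section $h=T/(N+1)$ and $t_k=kh$. Define $\bxi=(\xi_0,\dots,\xi_N)$ by $\xi_k=(\int_{t_k}^{t_{k+1}}\xi^2)^{1/2}$. Then $\norm\bxi=R_0$, $\xi_k=\sqrt h\,\xi(t_k)(1+O(h))$, and $1/(L\xi_k^2)=O(h)$. Define functions $\Gamma_k$ of $z=(z_0,\dots,z_{k-1})\in\R_+^k$ by
\begin{equation}\label{eq:Gamma}
\Gamma_0=\Delta,\qquad
\Gamma_{k+1}=\Gamma_k-\frac{\Gamma_k^2}{L\xi_k^2}-\xi_kz_k-\sqrt h\,z_k^2-h^{4/3}.
\end{equation}
This is an Euler scheme for \eqref{eq:control} with two small corrections. In particular, $\Gamma_N(0)\to\bar\Gamma$, so the sets $D_k\triangleq\{z\in\R_+^k:\Gamma_k(z)\ge0\}$ contain $0$ for large $L$.

We need two properties, each uniform in $k\le N$. First, $\Gamma_k$ is $c\sqrt h$-strongly concave for a constant $c>0$. Indeed, $s\mapsto s-s^2/(L\xi_k^2)$ is concave with slope at least $1-O(h)$ on $(-\infty,\Delta]$. Each of the $O(1/h)$ steps therefore reduces the modulus by at most a factor $1-O(h)$. Second, $\Gamma_k$ is $O(1)$-Lipschitz on the convex set $D_k$. There we have $|\partial\Gamma_k/\partial z_j|\le\xi_j+2\sqrt h\,z_j$ and $\sqrt h\norm z^2\le\Delta$.

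For $0\le k\le N$ and $y\in\R^{N+1}$, let
\[
\K_k\triangleq\{(z,s,0,\dots,0):z\in D_k,\ 0\le s\le\Gamma_k(z)/\xi_k\},\qquad
F_k(y)\triangleq\max_{g\in\K_k}\ip g{y+\bxi}.
\]
The function $F_k$ is convex and nonnegative, depends only on $y_0,\dots,y_k$, and vanishes when $y\le-\bxi$ coordinatewise. By \eqref{eq:Gamma}, $F_k(0)\le\Delta$. Let $M$ be the largest norm of a point in $\bigcup_k\K_k$, so that $M\ge\Delta/\xi_0\to\infty$. Choose $0<\mu\le h$ such that $4\mu\norm g_1\le h^{4/3}$ on $\bigcup_k\K_k$.

\begin{lem}[Zero chain]\label{lem:chain}
Let $L$ be large. Suppose $|y_j|\le\mu$ for $j>k$, and $|y_k+s/L|\le\mu$, where $0\le s\le g_k$ for some $g\in\K_k$ attaining $F_k(y)$. Then $F_j(y)<F_k(y)$ for all $j>k$.
\end{lem}

\begin{proof}
Put $\bar y=y+\bxi$. Since $s\le\Delta/\xi_k$, we have $\bar y_k\ge\xi_k/2$. Thus $F_k(y)$ is the maximum over $D_k$ of
\[
H(z)\triangleq\ip z{\bar y_{<k}}+\frac{\bar y_k}{\xi_k}\Gamma_k(z),
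\]
which is $(c\sqrt h/2)$-strongly concave. Let $z^*$ be its maximizer and $\Gamma^*=\Gamma_k(z^*)$. Then $g_k=\Gamma^*/\xi_k$, so $\bar y_k\ge\xi_k-\Gamma^*/(L\xi_k)-\mu$.

Take $g'\in\K_j$ with $j>k$. Put $z=g'_{<k}\in D_k$ and $\Gamma=\Gamma_k(z)$. Telescoping \eqref{eq:Gamma} gives $\sum_{i\ge k}\xi_ig'_i\le\Gamma-\Gamma^2/(L\xi_k^2)-h^{4/3}$. Both $\mu\norm{g'}_1$ and $\mu\Gamma/\xi_k$ are at most $h^{4/3}/4$. Hence
\begin{align*}
\ip{g'}{\bar y}&\le H(z)+\frac{\Gamma(\Gamma^*-\Gamma)}{L\xi_k^2}-\frac{h^{4/3}}2\\
&\le F_k(y)-\frac{c\sqrt h}4\norm{z-z^*}^2+O(h)\norm{z-z^*}-\frac{h^{4/3}}2
\le F_k(y)+O(h^{3/2})-\frac{h^{4/3}}2.
\end{align*}
The right side is less than $F_k(y)$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: hiding the chain.}
Let $E\in\R^{n\times(N+1)}$ have uniformly random orthonormal columns $e_0,\dots,e_N$. On $\R^n$, define
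\[
F^{(k)}(y)\triangleq\max\{F_0(E^\top y),\dots,F_k(E^\top y),\ 2M(\norm y-L)\}.
\]
We call the last term the wall. Let $f^{(k)}$ be the $L$-smooth Moreau envelope of $F^{(k)}$, and put $F=F^{(N)}$ and $f=f^{(N)}$. For large $L$, the point $x_\star=-E\bxi$ minimizes $f$ with value $0$. Thus $(f,0)\in\mathcal P_L(\Delta,R_0)$.

We claim that $f$ and $f^{(k)}$ have the same value and gradient at $x$ if
\begin{equation}\label{eq:good}
\norm x>L_1\triangleq2L+R_0+2M/L\qquad\text{or}\qquad|\ip{e_j}x|\le\mu\ \text{ for all }j\ge k.
\end{equation}
Let $y=x-\nabla f^{(k)}(x)/L$. It suffices to show that $F=F^{(k)}$ near $y$. In the first case $\norm y>2L+R_0$, and the wall strictly dominates all other terms. In the second case, the proximal optimality condition gives $y=\omega(x-Eg/L)$ for some $\omega\in(0,1]$. Here $g$ is a convex combination of $0$ and of points attaining $F_0(E^\top y),\dots,F_k(E^\top y)$. Among these points, only those of $\K_k$ can have a nonzero $k$-th coordinate. Lemma~\ref{lem:chain} therefore applies to $E^\top y$ and proves the claim.

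Number the queries $0,\dots,N-1$, and treat the output as query $N$. Simulate the method, answering query $k$ with $f^{(k)}$. Query $k$ then depends only on the random seed and on $e_0,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. By Chebyshev's inequality, \eqref{eq:good} fails for some query with probability at most $(N+1)^2L_1^2/(\mu^2(n-N))$. Take $n$ so large that this is less than $1/2$. Then, for some fixed $E$, condition \eqref{eq:good} holds throughout with probability greater than $1/2$. On this event, the simulated run is the true run on $f$.

\emph{Step 2: extracting a control.}
Let $x$ be the output on this event, let $y=x^+$, and let $v\in\partial_{\delta'}f(x)$ with $\norm v\le B$. We find $z\in D_N$ with
\begin{equation}\label{eq:z}
\norm z\le\norm v+o(1),\qquad\Gamma_N(z)\le\delta'+o(1).
\end{equation}
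If $\delta'\ge\Delta$, take $z=0$. Assume $\delta'<\Delta$. By \eqref{eq:transfer},
\begin{equation}\label{eq:dist}
F(y)\le\delta'+\norm v\operatorname{dist}(y,\operatorname{argmin}F).
\end{equation}
If $\norm x>L_1$, then $F(y)\ge M(\norm y+R_0)$, which contradicts \eqref{eq:dist} for large $L$. Hence $|\ip{e_N}x|\le\mu$. Let $\pi$ be the coordinatewise positive part of $E^\top y+\bxi$. The formula for $y$ in Step 1 gives $\pi_N=\xi_N(1+o(1))$.

Consider $\hat y=y-E\pi$. All $F_k(E^\top\cdot)$ vanish on the segment from $\hat y$ to $x_\star$, and $\norm{\hat y}^2\le\norm y^2+R_0^2$. For $L\ge2R_0$, this segment meets the ball of radius $L$ within distance $3(\norm{\hat y}-L)_+$ of $\hat y$. Moreover,
\[
(\norm{\hat y}-L)_+\le(\norm y-L)_++\frac{R_0^2}L\le\frac{F(y)}{2M}+\frac{R_0^2}L .
\]
Thus $\operatorname{dist}(y,\operatorname{argmin}F)\le\norm\pi+3F(y)/(2M)+o(1)$. Setting $r_0=\norm v/(1-3\norm v/(2M))$, we deduce from \eqref{eq:dist} that
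\[
F(y)\le\delta'+r_0\norm{\pi_{<N}}+o(1).
\]
On the other hand, every nonnegative multiple $z\in D_N$ of $\pi_{<N}$ satisfies
\[
F(y)\ge F_N(E^\top y)\ge\norm z\norm{\pi_{<N}}+\Gamma_N(z)\pi_N/\xi_N .
\]
If $\pi_{<N}=0$, then $z=0$ satisfies \eqref{eq:z}. Otherwise, move from $0$ in the direction $\pi_{<N}$ until $\norm z=r_0$ or $\Gamma_N(z)=0$. In either case \eqref{eq:z} holds.

\emph{Step 3: applying the calibration.}
By the intermediate value theorem, we may scale $z$ toward $0$ so that $\Gamma_N(z)=\min\{\delta',\bar\Gamma\}+o(1)$. All $\Gamma_k=\Gamma_k(z_{<k})$ lie in $[0,\Delta]$. With $q_k=z_k/\sqrt h$, recursion \eqref{eq:Gamma} reads
\[
\Gamma_{k+1}-\Gamma_k=-h\Big(\xi(t_k)q_k+\frac{\Gamma_k^2}{\xi(t_k)^2}\Big)+o(h+z_k^2),
\]
and $(\Gamma_{k+1}-\Gamma_k)^2=o(h+z_k^2)$, uniformly in $k$. Taylor's theorem and \eqref{eq:calib} give
\[
J(t_{k+1},\Gamma_{k+1})-J(t_k,\Gamma_k)\le z_k^2+o(h+z_k^2).
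\]
Summing over $k<N$ completes the proof.
\end{proof}

\subsection{Solving the control problem}

It remains to show that $q=p$ is the cheapest control that reaches $\gamma(T)$. This problem is not convex, but its excess cost has an exact quartic form.

In this subsection, a prime denotes differentiation in $s\triangleq\frac12\log a$, so that $dt=2a\gamma\,ds$. Put $\omega\triangleq1/(4a^2\gamma)$. By \eqref{eq:path} and the definition of $\theta$,
\[
\theta'=4\theta(1-\theta),\qquad\gamma'=-(1+2\theta)\gamma,\qquad\omega'=(2\theta-3)\omega,\qquad m'=4\theta^2\omega .
\]

\begin{lem}[Calibration]\label{lem:calib}
Let $\psi$ be a smooth function along the path such that
\begin{equation}\label{eq:riccati}
\mathcal R\triangleq\psi'+(2\theta-3)\psi+\psi^2+\frac{64}9\theta^2-\frac83\theta\le0.
\end{equation}
With $\varphi=\Gamma/\gamma-1$ and $Q=2\theta\varphi+(\theta-\frac12)\varphi^2-\frac13\varphi^3$, the function
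\[
J(t,\Gamma)\triangleq m+\omega(\psi\varphi^2-2Q)
\]
is a calibration. It satisfies $J(T,\gamma(T))=m(T)$.
\end{lem}

\begin{proof}
The endpoint values follow from $\varphi=0$. Consider any local solution of the differential equation in \eqref{eq:control}, and set $P=\partial_\varphi Q=2\theta+(2\theta-1)\varphi-\varphi^2$. By \eqref{eq:path}, $2a\xi q=P-\varphi'$. Therefore $q^2dt=\omega(P-\varphi')^2ds$. Expanding gives
\begin{align*}
(P-\varphi')^2+\frac{2(\omega Q)'}\omega-4\theta^2
&=\varphi'^2+P^2+2(2\theta-3)Q+8\theta(1-\theta)(2\varphi+\varphi^2)-4\theta^2\\
&=\varphi'^2+\varphi^2\Big[4-8\theta+\Big(4-\frac{16}3\theta\Big)\varphi+\varphi^2\Big].
\end{align*}
Subtracting $(\omega\psi\varphi^2)'/\omega$ and completing both squares, we obtain
\[
\omega(P-\varphi')^2-J'=\omega\Big[(\varphi'-\psi\varphi)^2+\varphi^2\Big(\varphi+2-\frac83\theta\Big)^2-\mathcal R\varphi^2\Big]\ge0 .
\]
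This is \eqref{eq:calib}.
\end{proof}

\begin{lem}\label{lem:range}
If $\Delta\le99\,\delta$ or $\varepsilon R\le40\,\delta$, then \eqref{eq:riccati} has a solution along the path of Lemma~\ref{lem:path}.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:length}
\int\theta^{3/4}ds<\frac{6\pi}{\sqrt{151}}=1.5339\ldots
\end{equation}
We have $\theta^{3/4}\le\theta^{2/3}\le(1+2\theta)/3$. So the integral is at most $\frac13\log(\Delta/\delta)$, and $\frac13\log99<1.532$.

Suppose instead that $\varepsilon R\le40\,\delta$, and let $W(t)=\gamma(t)^{-1}\int_0^t\xi p$. The Cauchy--Schwarz inequality gives $W(T)\le40$. Also
\[
W'=2\theta+(1+2\theta)W\ge\theta(2+3W),
\]
so $\int\theta\,ds\le\frac13\log61<1.371$. If $\nu=0$, then $\theta\equiv1$ and \eqref{eq:length} follows. If $\nu>0$, substituting $\theta=z^4$ gives
\[
\int(\theta^{3/4}-\theta)\,ds\le\int_0^1\frac{z^2\,dz}{(1+z)(1+z^2)}\le\int_0^1\frac{z\,dz}{2(1+z)}=\frac{1-\log2}2<0.154,
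\]
and \eqref{eq:length} follows again.

Let $c=\frac{\sqrt{151}}6\theta^{3/4}$, so that $c'=3(1-\theta)c$. By \eqref{eq:length}, $c$ has an antiderivative $\chi$ with values in $(0,\pi)$. For $\psi=\theta/2+c\cot\chi$, the cotangent terms in $\mathcal R$ cancel, leaving
\[
\mathcal R=\frac{229}{36}\theta^2-\frac{13}6\theta-c^2\le\frac{151}{36}(\theta^2-\theta^{3/2})\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Delta<\infty$. Put $(\varepsilon_1,\delta_1)=(1+\iota)(\varepsilon,\delta)$ for small $\iota>0$. These tolerances still satisfy the hypothesis. Take their reference path, of length $T$, and the calibration from Lemmas~\ref{lem:calib} and~\ref{lem:range}. Then $\delta_1<\bar\Gamma$ and $J(T,\delta_1)=\varepsilon_1^2>\varepsilon^2$.

Apply Proposition~\ref{prop:lower} with $\delta'=\delta_1$ and $B=\varepsilon$. For large $L$, every method with $\lfloor T\sqrt L\rfloor$ calls fails on some instance with probability greater than $1/2$. Letting $\iota\downarrow0$ gives $\liminf N_L^{\rm ran}/\sqrt L\ge\T$.

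If $\Delta=\infty$, then $\varepsilon R\le40\,\delta$. Apply the bound to the subclasses with finite $\Delta$, and let $\Delta\to\infty$ using Lemma~\ref{lem:path}. Part (i) completes the proof.
\end{proof}

\begin{remark}\label{rem:limit}
This construction needs a restriction on $\delta$. For $R=\infty$ we have $\theta\equiv1$, and the second variation of the cost is proportional to $\int e^{-s}(\varphi'^2-4\varphi^2)\,ds$, over an interval of length $\frac13\log(\Delta/\delta)$. It takes negative values once $\Delta/\delta>e^{6\pi/\sqrt{15}}\approx130$. So the constant $99$ is not far from the limit of this instance.
\end{remark}

\section{Optimality of lemniscate acceleration in its first half}\label{sec:lemni}

We recall the method of \cite{KRD}. For a budget $N$, there are unique $\Omega>0$ and $1=\rho_0>\dots>\rho_{N+1}=0$ such that
\begin{equation}\label{eq:rec}
\Omega(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2),\qquad0\le k\le N.
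\end{equation}
They satisfy $\rho_{N+1-k}=(1-\rho_k)/(1+\rho_k)$ and $\Omega/N^2\to1/\varpi^2$. Put $\phi_k=(1+\rho_k^2)/(2\rho_k)$ and $\zeta_k=(1-\rho_k^2)/(2\rho_k)$, with the convention $\phi_{N+1}/\zeta_{N+1}=1$. Starting from $z_0=0$, lemniscate acceleration is
\[
z_{k+1}=z_k-\frac\Omega L(\phi_{k+1}-\phi_k)\nabla f(x_k),\qquad
x_{k+1}=x_k^++\Big(\frac{\phi_{k+1}}{\zeta_{k+1}}-\frac{\phi_{k+2}}{\zeta_{k+2}}\Big)z_{k+1}.
\]
Define the \emph{proximal gap}
\begin{equation}\label{eq:proxgap}
\mathcal G_\lambda(x)\triangleq f(x)-\min_y\Big\{f(y)+\frac{\norm{y-x}^2}{2\lambda}\Big\}
=\min\Big\{\delta+\frac\lambda2\norm v^2:v\in\partial_\delta f(x)\Big\},
\end{equation}
where the equality is Fenchel duality. It tends to $f(x)-f_\star$ as $\lambda\to\infty$, and it is asymptotic to $\frac\lambda2\norm{\nabla f(x)}^2$ as $\lambda\to0$.

\begin{thm}\label{thm:lemni}
For $1\le k\le N$, set
\[
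\hat x_k=x_{k-1}^+-\frac{z_k}{\Omega\phi_k},\qquad\lambda_k=\frac\Omega{L\zeta_k},\qquad B_k=\frac{LR^2}{2\Omega\zeta_k}.
\]
\begin{enumerate}
\item[(i)] The point $\hat x_k$, available after $k$ calls, satisfies $\mathcal G_{\lambda_k}(\hat x_k)\le B_k$ on $\mathcal P_L(\infty,R)$.
\item[(ii)] Fix $c,\iota>0$. Let $N$ be sufficiently large and $cN\le k\le(N+1)/2$. Then every randomized method with $k$ calls has an instance in $\mathcal P_L(\infty,R)$ on which its output satisfies $\mathcal G_{\lambda_k}(x)\ge(1-\iota)B_k$ with probability greater than $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Lemma~\ref{lem:step} with a constant price; see Appendix~\ref{app:lemni}.

For (ii), symmetry gives $\rho_k\ge\sqrt2-1$, that is, $\zeta_k\le1$. As in \cite{KRD}, comparing \eqref{eq:rec} with an integral gives
\[
\frac k{\sqrt\Omega}=\sum_{j<k}\frac{\rho_j-\rho_{j+1}}{\sqrt{\rho_j(1-\rho_{j+1}^2)}}
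\le\int_{\rho_k}^1\frac{d\rho}{\sqrt{\rho(1-\rho^2)}}
=\int_0^{\zeta_k}\frac{da}{\sqrt{2a(1+a^2)}}\triangleq S(\zeta_k).
\]
In particular, $\zeta_k$ is bounded away from $0$. It therefore suffices to treat sequences $N\to\infty$ along which $\zeta_k\to\zeta\in(0,1]$.

Take the reference path with $\nu=\beta=\frac12$ that runs from a small $a(0)>0$ to $a(T)=\zeta$. Put $K=(S(\zeta)/T)^2$, so that $K\downarrow1$ as $a(0)\downarrow0$. By scale invariance, we may assume $L=K\Omega$ and $R^2=\int_0^T\xi^2$. Then
\[
\limsup k/\sqrt L\le T,\qquad\lambda_k\to\frac1{K\zeta},\qquad B_k\to\frac{KR^2}{2\zeta}.
\]
Along this path $\theta\le\frac12$, so $\psi\equiv1$ satisfies \eqref{eq:riccati}. Let $J$ be the resulting calibration. Since $4\beta\omega\theta=a\gamma$, for $\Gamma\ge0$ we have, at time $T$,
\[
a\Gamma+\beta J(T,\Gamma)=a\gamma+\beta m+\beta\omega\varphi^2\Big(2-2\theta+\frac23\varphi\Big)\ge a\gamma+\beta m\ge\nu R^2 .
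\]
The first inequality uses $\varphi\ge-1$. The second follows by integrating the last identity of \eqref{eq:path}.

Apply Proposition~\ref{prop:lower}, granting the method extra calls if necessary. If $\mathcal G_{\lambda_k}(x)\le B_k$, then the minimizing pair $(\delta',v)$ in \eqref{eq:proxgap} is uniformly bounded. Taking $\Gamma=\min\{\delta',\bar\Gamma\}$ gives $\zeta\delta'+\frac12\norm v^2\ge\frac12R^2-o(1)$. Hence $\mathcal G_{\lambda_k}(x)\ge B_k/K^2-o(1)$. Choose $a(0)$ so that $K^{-2}>1-\iota$.
\end{proof}

\section{Conclusion}

The lemniscate functions found in \cite{KRD} describe the oracle complexity of smooth convex minimization, and not only the best fixed-step method. They give the exact asymptotic cost of $(\varepsilon,\delta)$-stationarity over a range that includes the balanced tolerances. In that range, randomization does not improve the leading constant.

For smaller $\delta$, our upper bound remains valid, but we have no matching lower bound. Remark~\ref{rem:limit} shows that the reference path eventually stops being optimal for the control problem, so formula \eqref{eq:T} should not be assumed exact there. Other natural questions are the exact complexity at finite $L$ and the strongly convex case, whose function-value endpoint is treated by ITEM-f \cite{KRD,D26}.

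\appendix
\section{Deferred proofs for the reference path}\label{app:path}

Write $\Lambda(\nu,\beta)$ for the expression in braces in \eqref{eq:T}. For fixed $\Gamma$, solve the cubic for each parameter:
\[
\nu=\frac14\Big(\frac1{\Gamma^2a}-\frac{a^2}\beta\Big),\qquad\beta=\frac{a^3}{\Gamma^{-2}-4\nu a}.
\]
The first is decreasing and convex in $a$ where it is nonnegative. The second is increasing and convex in $a$ where it is positive. Hence $a_{\nu,\beta}(\Gamma)$ and $\Lambda$ are convex in $\nu$ and concave in $\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\Delta,R<\infty$. Then $\Lambda$ extends continuously to $[0,\infty)^2$, with $\Lambda(\nu,0)=\nu R^2\to\infty$ as $\nu\to\infty$ and $\Lambda(0,\beta)\to-\infty$ as $\beta\to\infty$. A continuous convex-concave function with these coercivity properties has a saddle point \cite[Chapter VI]{ET}. At the saddle point $\beta>0$, because $a_{\nu,\beta}(\Gamma)\sim(\beta/\Gamma^2)^{1/3}$ as $\beta\downarrow0$. If $R=\infty$, take $\nu=0$ and maximize over $\beta$.

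Let the path run from $a_{\nu,\beta}(\Delta)$ to $a_{\nu,\beta}(\delta)$, so that $\gamma(0)=\Delta$ and $\gamma(T)=\delta$. Implicit differentiation gives $\partial_\beta a=a^3/(2\beta^2\ddot a)$ and $\partial_\nu a=-2a/\ddot a$. Substitute $\Gamma=\gamma(t)$, for which $|d\Gamma|=\ddot a\gamma^2dt$. By \eqref{eq:path},
\[
\partial_\beta\Lambda=m(T)-\varepsilon^2,\qquad\partial_\nu\Lambda=R^2-\int_0^T\xi^2 .
\]
The saddle conditions are therefore the asserted relations. Moreover,
\[
\T=\Lambda(\nu,\beta)=\int_0^T(\nu\xi^2-\beta p^2-a\dot\gamma)\,dt=\int_0^T\Big(\frac12-\theta+\frac12+\theta\Big)dt=T.
\]

Next, $\Lambda\le\nu R^2-\beta\varepsilon^2+3(\beta\Delta)^{1/3}$. So in \eqref{eq:T} we may restrict to $\beta\varepsilon^2\le3(\beta\Delta)^{1/3}$ and $\nu R^2\le2\sqrt\Delta/\varepsilon$. These sets are bounded locally uniformly in $(\varepsilon,\delta)$, which proves continuity.

Finally, $\sup_\beta\Lambda(\nu,\beta)$ increases with $\Delta$ to its value at $\Delta=\infty$. It is lower semicontinuous in $\nu$ and at least $\nu R^2$. For $R<\infty$, its sublevel sets are thus nested compact sets, and its infima converge.
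\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $R=\infty$, maximize $3\beta^{1/3}(\Delta^{1/3}-\delta^{1/3})-\beta\varepsilon^2$.

For $\Delta=\infty$ and $\nu>0$, the preceding derivative formulas remain valid for the path starting at $a=0$, by dominated convergence. Write $a=2\sqrt{\nu\beta}\,x^2$ and $c=(\nu/(4\beta))^{1/4}$. Then $\dot x=c\sqrt{1+x^4}$ and $\theta=x^4/(1+x^4)$. If the path ends at $x=U$, then $T=(I_0+I_4)/c$. The stationarity conditions and the condition $\gamma(T)=\delta$ become
\[
2\nu R^2=\frac{I_0}c,\qquad2\beta\varepsilon^2=\frac{I_4}c,\qquad\frac1\delta=4c\sqrt{\nu\beta}\,U\sqrt{1+U^4}.
\]
For given $U$, the first two determine $\nu$ and $\beta$, with $1/c=(I_4/I_0)^{1/4}\sqrt{2R/\varepsilon}$. The third then reads $\varepsilon R/\delta=2U\sqrt{(1+U^4)I_0I_4}$, whose right side increases from $0$ to $\infty$. The resulting stationary point of the convex-concave function $\Lambda$ is a saddle point, and its value is $T$.
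\end{proof}

\section{Deferred proof for lemniscate acceleration}\label{app:lemni}

\begin{proof}[Proof of Theorem~\ref{thm:lemni}(i)]
Scale so that $L=1$. We apply Lemma~\ref{lem:step} at the query point $x_k$, with
\[
\nu=\frac1{2\Omega},\quad\tau=1,\quad\alpha_k=\zeta_k,\quad\sigma_k=\Omega\rho_k,\quad
y_k=x_{k-1}^+,\quad v_k=-\frac{z_k}{\Omega\phi_k},\quad w_k=y_k-\frac\Omega{\zeta_k}v_k .
\]
At $k=0$, where $\alpha_0=0$ and $v_0=0$, take instead $y_0=x_0^+$ and $w_0=x_0$.

Fix $k<N$, and mark index $k+1$ by a prime. We have $\phi^2-\zeta^2=1$ and $\rho=\phi-\zeta$. Recurrence \eqref{eq:rec} is equivalent to
\begin{equation}\label{eq:rec2}
\Omega(\phi\phi'-\zeta\zeta'-1)=\zeta'.
\end{equation}
Set $u=1-\phi/\phi'$ and $\ell=u\sigma'+\sigma-\sigma'=\Omega(\phi\zeta'-\zeta\phi')/\phi'$. These satisfy \eqref{eq:admissible}. Since $\alpha+2\nu\ell=(1-u)\zeta'$, the updates of $\alpha$, $y$, and $v$ agree with \eqref{eq:update}. Using \eqref{eq:rec2}, we obtain
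\[
x_k-v=w+\frac\Omega{\zeta'}v,\qquad
\ell=1+\frac{\Omega u}{\zeta'},\qquad
\frac\Omega2u^2+\nu\ell^2=(1-u)\zeta' .
\]
The first is the $x$-update. The third uses $(\phi'-\phi)^2+(\phi\zeta'-\zeta\phi')^2=2\phi\phi'(\phi\phi'-\zeta\zeta'-1)$.

The first two identities give $x_k^+-w=\Omega v/\zeta'-d$ and $w'=w-\ell d$, so the update of $w$ also agrees with \eqref{eq:update}. Since $\alpha(y-w)=\Omega v$, Lemma~\ref{lem:step} yields
\begin{align*}
\V'-\V+\frac\Omega2(\norm{v'}^2-\norm v^2)
&\le\ip d{(1-u)\zeta'(x_k^+-w)-\Omega v+\Omega uv}+\Big(\frac\Omega2u^2+\nu\ell^2\Big)\norm d^2=0.
\end{align*}
Summing gives $\zeta_kG(y_k,v_k)+\frac\Omega2\norm{v_k}^2\le\V_0\le R^2/(2\Omega)$. Since $\hat x_k=y_k+v_k$, the claim follows from \eqref{eq:transfer} and \eqref{eq:proxgap}.
\end{proof}

\end{document}
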